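# THE OPTIMAL FRAME SIZE FOR SPARSE APPROXIMATION AT HIGH REDUNDANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many atoms must a frame in $\mathbb{R}^N$ have if $K$ of them are to approximate a signal with relative squared error $\rho$? Counting subspaces gives a lower bound. Independent random subspaces attain it, but the subspaces of a frame share atoms, and the true minimum has not been known. This paper determines the minimum to within a factor $1+o(1)$ for every fixed $\rho\in(0,1)$ when $\log N\ll K\ll N$. It equals the subspace bound divided by the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(0,\rho)$. The converse holds for all real frames, however coherent or ill-conditioned: below this size, only an exponentially small fraction of signals can be approximated. Above it, one Gaussian frame approximates every signal. In this regime, therefore, Gaussian frames are asymptotically optimal, and the worst signal costs no more than the average one.

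***Index Terms*—** optimal dictionaries, overcompleteness, rate-distortion theory, sphere covering, strong converse, unions of subspaces

## 1. INTRODUCTION

A real $N\times M$ matrix $T$ and a sparsity level $K$ determine the signal set

$$\mathbf X=\{Tu:\ \|u\|_0\le K\}.\tag{1}$$

We call $T$ a *frame* and its columns *atoms*, with no condition on their norms or correlations. The basic design problem is to choose $T$, with as few atoms as possible, so that $\mathbf X$ approximates signals in $\mathbb R^N$ to a given accuracy.

Fletcher, Rangan and Goyal [1] bounded the error for a white Gaussian signal by treating (1) as a union of $\binom MK$ subspaces. They showed that independent random subspaces attain their bound. They also remarked that frames do not, and left the exact error of frames open. Related lower bounds appear in [2, 3].

Jeong and Kim [4] showed that such bounds have the right exponent when $K$ is bounded and $M$ is exponential in $N$. Nakanishi-Ohno et al. [5] studied Gaussian frames by the non-rigorous replica method. The closest work is that of Mulayoff and Michaeli [6], who bounded the smallest possible $M$ from both sides. Their lower bound is the subspace bound. With $\alpha=K/N$, their upper bound exceeds it by a factor of order $\alpha^{-1}$ for typical signals, and of order $\alpha^{-2}\log(1/\alpha)$ for all signals.

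This paper reduces both gaps to $1+o(1)$ when the error is fixed and $\log N\ll K\ll N$. Neither of the earlier bounds is sharp. The regime includes $M=N^\gamma$, for any $\gamma>1$, with $K$ of order $N/\log N$. It also allows the redundancy $M/N$ to diverge arbitrarily slowly. We do not determine the optimum at bounded redundancy, and, as in [1], the cost of finding the best $K$ atoms is ignored.

The main difficulty is the converse. Nearly dependent atoms can span directions that are far from each of them, so a calculation for random or incoherent frames does not bound the optimum. Section 5 gives a conditioning theorem for arbitrary frames that overcomes this. All proofs are in Section 6.

## 2. FRAME SIGNAL MODELS

Logarithms are natural. For a set $J$ of column indices, let $V_J$ be the span of the atoms $t_i$, $i\in J$, and let $P_J$ be the orthogonal projection onto $V_J$. For $y\ne0$, define

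$$\rho_J=\frac{\|y-P_Jy\|^2}{\|y\|^2},\qquad \rho_{\min}(y,T)=\min_{|J|\le K}\rho_J .$$

**Definition 1** *$M_{\rm all}$ is the least $M$ for which some frame has $\rho_{\min}(y,T)\le\rho$ for every $y\neq0$. $M_{\rm avg}$ is the least $M$ for which some frame has $\mathbf E\rho_{\min}(y,T)\le\rho$, where $y\sim\mathcal N(0,I_N)$.*

Let $D(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. If $V\subset\mathbb R^n$ has dimension $k$ and $y$ is uniform on the unit sphere, then [7], for $0<r\le1-k/n$,

$$\Pr\big({\rm dist}^2(y,V)\le r\big)\le e^{-\frac n2D(k/n,\,1-r)}\le r^{\frac{n-k}2}\Big(\frac{en(1-r)}k\Big)^{k/2}.\tag{2}$$

A frame has at most $(eM/K)^K$ sets of $K$ atoms. The union bound from (2) therefore leads to the *subspace bound* $M_{\rm sub}$, defined by $(eM_{\rm sub}/K)^K=e^{ND(\alpha,1-\rho)/2}$. Explicitly,

$$M_{\rm sub}(\rho)=\frac Ke\sqrt{\frac{\alpha}{1-\rho}}\,\Big(\frac{1-\alpha}{\rho}\Big)^{\frac{1-\alpha}{2\alpha}}.\tag{3}$$

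To state the correction for frames, let $g\sim\mathcal N(0,1)$ and put

$$a^2=\frac{\rho\log(1/\rho)}{1-\rho},\qquad b^2=\frac{\log(1/\rho)}{1-\rho},\qquad \tau(\rho)=\Pr(a\le|g|\le b).\tag{4}$$

The densities of $\mathcal N(0,1)$ and $\mathcal N(0,\rho)$ cross at $\pm a$, and $b=a/\sqrt\rho$. Hence $\tau(\rho)$ is the total variation distance between these two laws.

## 3. FRAME SIZE BOUNDS

**Theorem 1** *Let $N,K\to\infty$ with $\alpha\to0$ and $\rho\to\rho_0\in(0,1)$. Fix $\epsilon\in(0,1)$.*

*(a) Suppose $M\le(1-\epsilon)M_{\rm sub}(\rho)/\tau(\rho)$. There is $c=c(\epsilon,\rho_0)>0$ such that, for large $N$, every real $N\times M$ matrix $T$ satisfies*

$$\Pr\big(\rho_{\min}(y,T)\le\rho\big)\le e^{-cK},\qquad y\sim\mathcal N(0,I_N).$$

*(b) Suppose $K/\log N\to\infty$ and $M\ge(1+\epsilon)M_{\rm sub}(\rho)/\tau(\rho)$. Let $T$ have i.i.d. centered Gaussian entries. For large $N$, with probability at least $1-e^{-N}$,*

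$$\rho_{\min}(y,T)\le\rho\quad\text{for all }y\neq0 .$$

*(c) If $K/\log N\to\infty$, then*

$$M_{\rm all}\sim M_{\rm avg}\sim\frac{M_{\rm sub}(\rho)}{\tau(\rho)}.\tag{5}$$

The factor $1/\tau(\rho)$ is the price of building subspaces from shared atoms. It is about $6.0$ at $\rho=0.5$, $2.0$ at $\rho=0.1$, and $1.25$ at $\rho=0.01$. No designed or learned frame can save a fixed fraction of the atoms needed by a Gaussian frame.

The factor arises as follows. If $K$ atoms barely reach error $\rho$, then the subspace bound prevents any $j$ of them from doing much better than $\rho^{j/K}$. Suppose the selected atoms were orthonormal. A fraction $t$ of them could then carry at most a fraction

$$F_\rho(t)=\frac{1-\rho^t}{1-\rho}\tag{6}$$

of the coefficient energy. This is the energy profile of successive refinement [4]. Since $F_\rho'(0)=b^2$ and $F_\rho'(1)=a^2$, the normalized coefficients must have magnitudes in $[a,b]$. Only about a fraction $\tau(\rho)^K$ of the directions in each subspace can then be used.

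## 4. APPROXIMATION ERROR BOUNDS

Theorem 1 also gives the error of the best frame in the variables of [1]. Let $R=\frac1N\log\binom MK$, and let $\rho^*\in(0,1-\alpha)$ solve $2R=D(\alpha,1-\rho^*)$. This is the bound of [1, Theorem 1].

**Theorem 2** *Let $N\to\infty$ with $\alpha\to0$, $K/\log N\to\infty$ and $R\to R_0\in(0,\infty)$. Then $\inf_T\mathbf E\rho_{\min}(y,T)$ and $\inf_T\max_y\rho_{\min}(y,T)$ both equal*

$$\rho^*\Big(1+2\alpha\log\frac1{\tau(\rho^*)}+o(\alpha)\Big).\tag{7}$$

*With probability tending to one, the mean and maximum errors of a Gaussian frame are also given by (7).*

## 5. CONDITIONING BOUNDS

The explanation in Section 3 assumed orthonormal atoms. The following weaker property suffices.

**Definition 2** *A family $(v_i)_{i\in S}$ of $K$ unit vectors is* $\delta$-regular *if*

*(a) there is a set $E_0$ with $|E_0|\le\delta K$ such that $\|\sum_{i\in S\setminus E_0}u_iv_i\|\le(1+\delta)\|u\|$ for all $u\in\mathbb R^S$; and*

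*(b) for each $u\in\mathbb R^S$ there is a set $E_u$ with $|E_u|\le\delta K$ such that $\|u_{S\setminus E_u}\|\le(1+\delta)\|\sum_{i\in S}u_iv_i\|$.*

The sum in (b) runs over all of $S$. The exceptional atoms may have arbitrarily large coefficients, yet they cannot cancel the others.

Say that $T$ is in *general position* if $M\ge N$ and every $N$ of its columns are independent.

**Theorem 3** *Fix $\delta\in(0,1)$ and $C>0$, and let $N,K\to\infty$ with $\alpha\to0$. For large $N$, every $T$ in general position admits a symmetric matrix $B$ with*

$$0\prec B\preceq I,\qquad {\rm tr}(I-B^2)=\sqrt{KN},$$

*such that the vectors $v_i=Bt_i/\|Bt_i\|$ are $\delta$-regular on all but at most $e^{-CK}M^K/K!$ of the sets $S$ of size $K$.*

Because the trace is $o(N)$, the matrix $B$ barely moves a typical signal. Unlike the usual results on random subdictionaries [8], the theorem needs no bound on coherence. The matrix $B$ is a regularized form of the Barthe–Forster transform [9, 10]: it comes from rescaling the atoms so that their ridge leverage scores [11] are equal.

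## 6. PROOFS

Put $L=\frac1{2\alpha}\log\frac1\rho$. By (3), if $M$ is within a constant factor of $M_{\rm sub}$, then

$$\log(M/K)=L-\tfrac12\log(1/\alpha)+O(1).\tag{8}$$

Also, for fixed real $x$,

$$M_{\rm sub}\big(\rho(1+x\alpha)\big)/M_{\rm sub}(\rho)\to e^{-x/2}.\tag{9}$$

The function $F_\rho$ is concave. As $\rho$ increases, $a$ strictly increases, while $b$ and $F_\rho(t)$, $0<t<1$, strictly decrease. To see this, let $r=\log(1/\rho)$ and let $h(x)=x/(e^x-1)$, which is decreasing. Then $a^2=h(r)$, $b^2=h(-r)$, and $\partial_r\log F_\rho(t)=(h(rt)-h(r))/r$.

### 6.1. Proof of Theorem 1(a)

Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^K$. Let $\mathcal Z(\rho,\delta)$ be the set of unit vectors $z$ such that

$$\|z_J\|^2\le F_\rho(|J|/K)+\delta\quad\text{for all }J.$$

**Lemma 1** *For fixed $\rho\in(0,1)$,*

$$\lim_{\delta\downarrow0}\limsup_{K\to\infty}\nu(\mathcal Z(\rho,\delta))^{1/K}\le\tau(\rho)\le\liminf_{K\to\infty}\nu(\mathcal Z(\rho,0))^{1/K}.$$

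*Proof.* Let $g\sim\mathcal N(0,I_K)$ and $\psi(x)=(x-b^2)_++(a^2-x)_+$. Concavity gives $F_\rho(t)\le b^2t$ and $F_\rho(t)\le1-a^2(1-t)$. Apply these to $J=\{i:Kz_i^2>b^2\}$ and $J=\{i:Kz_i^2\ge a^2\}$, respectively. We obtain $\sum_i\psi(Kz_i^2)\le2\delta K$ on $\mathcal Z(\rho,\delta)$.

The function $\psi$ is 1-Lipschitz, and the norm and direction of $g$ are independent. So for $\lambda>0$,

$$\nu(\mathcal Z(\rho,\delta))\Pr(K\le\|g\|^2\le K+1)\le e^{\lambda(2\delta K+1)}\big(\mathbf Ee^{-\lambda\psi(g_1^2)}\big)^K .$$

The probability on the left has order $K^{-1/2}$. Letting $K\to\infty$, then $\delta\to0$, then $\lambda\to\infty$ proves the first inequality.

For the second, fix $\rho_1\in(\rho,1)$, with endpoints $a_1,b_1$ as in (4). Let $X$ be $g_1^2$ conditioned to lie in $[a_1^2,b_1^2]$. Since $a_1e^{-a_1^2/2}=b_1e^{-b_1^2/2}$, integration by parts gives $\mathbf EX=1$. Let $X'=b_1^2\rho_1^U$, with $U$ uniform on $[0,1]$. It has mean one and density proportional to $1/x$ on the same interval.

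The ratio of the density of $X$ to that of $X'$ is proportional to $\sqrt x e^{-x/2}$, which is unimodal. Thus $\mathbf E(X'-x)_+-\mathbf E(X-x)_+$ is convex, then concave, then convex in $x$. It vanishes with its derivative at both endpoints, so it is nonnegative. At $x=b_1^2\rho_1^t$ this gives

$$xt+\mathbf E(X-x)_+\le F_{\rho_1}(t).$$

Condition on $a_1\le|g_i|\le b_1$ for all $i$, an event of probability $\tau(\rho_1)^K$. Apply the law of large numbers, uniformly in $x$. With conditional probability tending to one, $\|g\|^2=(1+o(1))K$ and, for all $J$ with $t=|J|/K$,

$$\frac{\|g_J\|^2}K\le xt+\frac1K\sum_i(g_i^2-x)_+\le F_{\rho_1}(t)+o(1).$$

So $g/\|g\|$ meets the constraints of $\mathcal Z(\rho,0)$ for $t$ bounded away from 0 and 1. It meets them near $t=0$ because $b_1<b$, and near $t=1$ because $a_1>a$. Let $\rho_1\downarrow\rho$. □

We turn to the theorem. By adding columns, assume $M=\lfloor(1-\epsilon)M_{\rm sub}/\tau\rfloor$, which exceeds $N$ by (8). We may also assume general position. Indeed, if $T_n\to T$, then $\limsup_n\rho_{\min}(y,T_n)\le\rho_{\min}(y,T)$. Since $\Pr(\rho_{\min}=\rho)=0$, Fatou's lemma transfers the bound from $T_n$ to $T$.

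Take $y$ uniform on the unit sphere. Apply Theorem 3 with a small $\delta$ and $C=\log(1/\tau(\rho_0))$. Let $Q_J$ be the orthogonal projection onto the span of $(v_i)_{i\in J}$.

**Typical signals.** Call $y$ *typical* if

$$\|y-By\|\le\delta,\qquad \|Q_Jy\|^2\le1-\rho^{|J|/K}+\delta\quad\text{for all }|J|\le K.\tag{10}$$

Since $(I-B)^2\preceq I-B^2$, the 1-Lipschitz function $\|y-By\|$ has mean square at most $\sqrt\alpha$. By concentration on the sphere, the first condition fails with probability exponentially small in $N$.

By (8), there are at most $e^{jL+K}$ sets of size $j$. By (2), each violates the second condition with probability at most

$$(\rho^{j/K}-\delta)^{N/2}e^{o(N)}\le(1-\delta)^{N/2}e^{-jL+o(N)}.$$

Hence $y$ is typical except with probability $e^{-c'N}$, where $c'>0$.

**Usable directions.** Suppose that $y$ is typical, $S$ is $\delta$-regular, and $\rho_S\le\rho$. Write $\approx$ when two quantities differ, in norm, by an amount bounded by a function of $\delta$ and $\rho_0$ that tends to zero with $\delta$.

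Let $x=P_Sy$ and $p=Q_Sy$. The vector $Bx$ lies in the range of $Q_S$, so

$$\langle p,Bx\rangle=\langle By,x\rangle\ge\|x\|^2-\delta.$$

Together with $\|p\|^2\le1-\rho+\delta$, this yields

$$\|p-Bx\|^2+\big(\|x\|^2-\|Bx\|^2\big)+\big(\|x\|^2-(1-\rho)\big)\le3\delta .$$

All three terms are nonnegative, and the second is at least $\|x-Bx\|^2$. Therefore

$$x\approx Bx\approx p,\qquad\|x\|^2\approx1-\rho.\tag{11}$$

Write $Bx=\sum_{i\in S}u_iv_i$ and let $E=E_0\cup E_u$. Let $u'$ be $u$ with the entries in $E$ set to zero, and let $x'=\sum_iu_i'v_i$. Regularity gives

$$\|u'\|\le(1+\delta)\|x\|,\qquad\|x'\|\le(1+\delta)^2\|x\|.$$

Thus $Bx-x'$ has bounded norm. It lies in the range of $Q_E$, and $Q_Ey\approx0$ by (10). It follows that $\langle p,x'\rangle=\langle y,x'\rangle\approx\|x\|^2$. Expanding $\|p-x'\|^2$ gives $x'\approx p\approx x$.

Define $f\in\mathbb R^S$ by $f_i=\langle y,v_i\rangle$ for $i\notin E_0$, and $f_i=0$ for $i\in E_0$. By Definition 2(a),

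$$\|f_J\|\le(1+\delta)\|Q_Jy\|\quad\text{for all }J\subset S.\tag{12}$$

In particular $\|f\|\le(1+\delta)\|p\|$. Since $\langle f,u'\rangle=\langle y,x'\rangle\approx\|x\|^2$, we get $f\approx u'$ and $\|f\|\approx\|x\|$.

Consider the contraction $A:\mathbb R^S\to V_S$ given by

$$Aw=(1+\delta)^{-1}P_S\sum_{i\in S\setminus E_0}w_iv_i .$$

We have $Af\approx Au'\approx x$. Take a polar decomposition $A=UH$, where $U$ is an isometry onto $V_S$ and $0\preceq H\preceq I$. Then $\|f-Hf\|^2\le\|f\|^2-\|Af\|^2\approx0$, so $U^{-1}x\approx f$. By (10)–(12), for large $N$,

$$U^{-1}x/\|x\|\in\mathcal Z(\rho_0,\delta'),\tag{13}$$

where $\delta'\to0$ as $\delta\to0$.

**Union bound.** The isometry $U$ depends on $S$ but not on $y$. For uniform $y$, the vector in (13) therefore has law $\nu$ and is independent of $\rho_S$. Summing (2) over irregular and regular sets gives

$$\Pr(\rho_{\min}\le\rho)\le e^{-c'N}+\Big(\frac{1-\epsilon}{\tau(\rho)}\Big)^K\Big[e^{-CK}+\nu(\mathcal Z(\rho_0,\delta'))\Big].$$

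By Lemma 1, we can fix $\delta$ so that the bracket is at most $2((1+\epsilon/2)\tau(\rho_0))^K$ for large $K$. Since $(1-\epsilon)(1+\epsilon/2)<1$, part (a) follows. □

### 6.2. Proof of Theorem 1(b)

It suffices to prove that $\max_y\rho_{\min}\le\rho+o(\alpha)$, with the stated probability, when $M=\lceil(1+\epsilon)M_{\rm sub}/\tau\rceil$. By (9), applying that result to $\epsilon/4$ and $\rho(1-\epsilon\alpha/2)$ gives (b).

We combine a truncated second moment with concentration, a strategy that goes back to Frieze [12]. Second moments were applied to sparse regression codes in [13]. Here the failure probability must be small enough for a union bound over the sphere. We achieve this by showing that the good sets are spread over many atoms.

Let the entries of $T$ have variance $1/N$, and fix a unit vector $y$. Fix $\rho_1\in(\rho_0,1)$ such that

$$\frac{\tau(\rho_0)}{(1+\epsilon)\tau(\rho_1)}<e^{-\epsilon/2}.\tag{14}$$

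Set

$$\sigma^2=\frac\rho{1-\alpha},\qquad\eta=\alpha^6,\qquad w=\alpha K^{-1/4},\qquad\theta=\frac{\epsilon}{8\log(1/\rho_0)} .$$

Let $\mathcal U=\sqrt{1-\sigma^2}\,\mathcal Z(\rho_1,0)$. On $\mathcal U$, the energy $\|u_J\|^2$ lies between two positive constants times $|J|/K$.

For $|S|=K$ and $\|u\|^2=1-\sigma^2$, define the *planted law* of $T_S$ by

$$T_S=yu^\top+W(I-uu^\top)^{1/2},$$

where $W$ has i.i.d. $\mathcal N(0,1/N)$ entries. This is the law of $T_S$ given $T_Su+\sigma d=y$, for independent noise $d\sim\mathcal N(0,I/N)$. By Bayes' rule, its marginal on the columns $J\subset S$ has likelihood ratio

$$\ell_J(u)=s^{-N/2}\exp\Big(\frac N2-\frac{N\|y-T_Ju_J\|^2}{2s}\Big)\le\rho_J^{-N/2},\tag{15}$$

where $s=1-\|u_J\|^2$. The inequality follows by maximizing over $s>0$. Let $\bar\ell_S$ be the average of $\ell_S(u)$ over $\mathcal U$.

Given constants $c,C>0$, call $S$ *good* if the following hold for all $J\subset S$, with $j=|J|$ and $k=K-j$:

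- **(G1)** $|\rho_S-\rho|\le w$, and $\rho_J\le\rho+w+C\alpha^2$ if $k\le\alpha^2K$.
- **(G2)** $\rho_J\ge\rho^{(1-c)j/K}$ if $\eta K\le j\le K/2$.
- **(G3)** $\rho_J\ge(\rho+w)\rho^{-(1+c)k/K}$ if $\theta\alpha K\le k\le K/2$.
- **(G4)** $\bar\ell_S\le e^{-\epsilon K/2}\binom MK$.

**Lemma 2** *For suitable $c,C,c'>0$ and large $N$,* $\;q:=\mathbf E[\bar\ell_S\mathbf 1_{\{S\text{ good}\}}]\ge c'/N$.

*Proof.* We bound the planted probability that $S$ is good, uniformly in $u\in\mathcal U$. Let $u^\circ=u/\|u\|$. Then $T_Su^\circ=\|u\|y+\sigma\xi$ with $\xi\sim\mathcal N(0,I/N)$, and on $u^\perp$ the matrix $T_S$ acts as an independent Gaussian matrix. Condition on

$$|\langle\xi,y\rangle|\le1/N,\qquad\big|\|\xi\|^2-1\big|\le1/N .$$

The normal and chi-square densities show that this event has probability at least a constant times $1/N$. Each claim below holds with conditional probability tending to one.

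*The full residual.* The squared distance from $y$ to the line through $T_Su^\circ$ is $\sigma^2+O(1/N)$. The other $K-1$ directions multiply it by a beta$(\frac{N-K}2,\frac{K-1}2)$ variable, which has mean $\frac{N-K}{N-1}$ and variance $O(K/N^2)$. Hence $|\rho_S-\rho|\le w$.

*Residuals of subsets.* Let $G=T_S^\top T_S$, $f=T_S^\top y$ and $\hat u=G^{-1}f$. The standard bounds on Gaussian singular values [14] show that $\|G-I\|$, $\|f-u\|$ and $\|\hat u-u\|$ are all $O(\sqrt\alpha)$.

By rotational invariance about $u$, the components of $f$ and $\hat u$ in $u^\perp$ each have a uniform direction. Such a direction $\zeta$ is the normalized projection onto $u^\perp$ of $g\sim\mathcal N(0,I_K)$. The bound $\Pr(\chi_j^2>x)\le2^{j/2}e^{-x/4}$ and a union bound give $\|g_J\|^2\le10j\log(eK/j)$ for all nonempty $J$. Hence, for all $j\ge\eta K$,

$$\|\zeta_J\|\le2\|g_J\|/\sqrt K+2\|u^\circ_J\|=O\big(\sqrt{\log(1/\alpha)}\big)\|u_J\|.$$

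Since $\alpha\log(1/\alpha)\to0$, both $\|f_J\|$ and $\|\hat u_J\|$ equal $(1+o(1))\|u_J\|$ for these sets.

Now $1-\rho_J=f_J^\top G_{JJ}^{-1}f_J$ and $\rho_J-\rho_S={\rm dist}^2(T_S\hat u,V_J)$. So, uniformly in $J$,

$$\begin{aligned}1-\rho_J&=(1+o(1))\|u_J\|^2&&\text{if }j\ge\eta K,\\ \rho_J-\rho_S&=(1+o(1))\|u_{S\setminus J}\|^2&&\text{if }k\ge\eta K.\end{aligned}\tag{16}$$

The second part of (G1) is trivial if $\alpha^2K<1$. Otherwise, enlarge $S\setminus J$ to size $\lfloor\alpha^2K\rfloor\ge\eta K$ and use (16).

The strict monotonicity in $\rho$ of $F_\rho$ and of its endpoint slopes, together with (16), gives a constant $c_1>0$ such that, in the ranges of (G2) and (G3) respectively,

$$1-\rho_J\le(1-c_1)(1-\rho^{j/K}),\qquad\rho_J-\rho_S\ge(1+c_1)\rho(\rho^{-k/K}-1).$$

The first bound gives (G2) by the weighted arithmetic–geometric mean inequality. For the second, note that $w=o(k/K)$. With $x=\rho^{-k/K}\in[1,\rho^{-1/2}]$, we get

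$$\frac{\rho_J}{\rho+w}\ge1+\Big(1+\frac{c_1}2\Big)(x-1)\ge x^{1+c}$$

for small $c$. This is (G3).

*The likelihood ratio.* By Lemma 1, $\bar\ell_S$ is at most $\tau(\rho_1)^{-K}e^{o(K)}$ times the average of $\ell_S(u')$ over the whole sphere $\|u'\|^2=1-\sigma^2$. Since $|\rho_S-\rho|\le w$, on this sphere

$$\ell_S(u')=\sigma^{-N}e^{K/2+o(K)}\exp\Big(-\frac{N\|T_S(u'-\hat u)\|^2}{2\sigma^2}\Big).$$

The last exponent changes by $O(1)$ when $u'$ is multiplied by a number in $[1-1/N,1]$. We may therefore average it over the corresponding shell, whose volume is at least $1/N$ times that of the ball. Extend the integral to $\mathbb R^K$, and use $\det G=e^{o(K)}$ and $\log N=o(K)$. The spherical average is at most

$$e^{o(K)}\sigma^{-N}e^{K/2}\Big(\frac{2\pi\sigma^2}N\Big)^{K/2}\Big(\frac{2\pi e(1-\sigma^2)}K\Big)^{-K/2}=e^{ND(\alpha,1-\rho)/2+o(K)}.$$

On the other hand,

$$\binom MK=\Big(\frac{1+\epsilon}{\tau(\rho_0)}\Big)^Ke^{ND(\alpha,1-\rho)/2+o(K)}.$$

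So (14) gives (G4). □

**Overlaps of good sets.** Return to the original Gaussian law of $T$. Define

$$Z_S=\frac{\bar\ell_S\mathbf 1_{\{S\text{ good}\}}}{\binom MK},\qquad Z=\sum_SZ_S,\qquad Y=\sum_{|S\cap S'|>\eta K}Z_SZ_{S'} .$$

Then $\mathbf EZ=q$ and $Z_S\le e^{-\epsilon K/2}$. Condition on $T_S$, with $S$ good. We bound the sum of $\mathbf E[Z_{S'}\mid T_S]$ in three ranges, where $J=S\cap S'$, $j=|J|$ and $k=K-j$.

*Range 1: $\eta K<j\le K/2$.* At most a fraction $\binom Kj(K/M)^j$ of the sets $S'$ have overlap $j$. By (15) and (G2), $\mathbf E[\bar\ell_{S'}\mid T_S]\le e^{(1-c)jL}$. By (8) and $K/j\le\alpha^{-6}$, overlap $j$ contributes at most $e^{-cjL/2}$. Moreover,

$$j/\alpha\ge\max(1/\alpha,\ \alpha^6N)\ge N^{1/7}.$$

So this range contributes less than any negative power of $N$.

*Range 2: $\theta\alpha K\le k<K/2$.* The number of sets $S'$ is at most

$$(e^2KM/k^2)^k=e^{kL+O(k\log(1/\alpha))}.$$

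The $k$ new atoms, projected onto $V_J^\perp$, span a uniformly random subspace. If $S'$ is good, then (G1) and (G3) give $\rho_{S'}/\rho_J\le r:=\rho^{(1+c)k/K}$. Here $1-r$ has order $k/K$. By (2) with $n=N-j$, this event has probability at most

$$e^{-(1+c)(1-\alpha)kL+O(k\log(1/\alpha))}.$$

The expected number of good sets in this range is thus at most one.

*Range 3: $0\le k<\theta\alpha K$.* The same count shows that there are at most $e^{\epsilon K/16+o(K)}$ such sets in total.

Ranges 2 and 3 together contribute at most $e^{-\epsilon K/4}$. Since $K/\log N\to\infty$, the ratio $\mathbf EY/q$ is smaller than any negative power of $N$.

Let $\mathcal A=\{Z\ge q/2,\ Y\le\eta Z^2\}$. Because $\eta q\ge c'N^{-7}$,

$$\mathbf E[Z\mathbf 1_{\mathcal A}]\ge q-\frac q2-\frac{2\,\mathbf EY}{\eta q}\ge\frac q4 .$$

Also $Z\le\binom MK=e^{O(N)}$. Therefore

$$\Pr(\mathcal A)\ge e^{-O(N)}.\tag{17}$$

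**From one signal to all signals.** Let $\mathcal B=\{T:\rho_{\min}(y,T)>\rho+w+C\alpha^2\}$. Talagrand's inequality [15] for independent columns states that

$$\Pr(\mathcal B)\Pr\big(d(T,\mathcal B)\ge t\big)\le e^{-t^2/4},\qquad d(T,\mathcal B)=\sup_{p\ge0,\ \|p\|=1}\ \inf_{T'\in\mathcal B}\sum_ip_i\mathbf 1_{\{t_i\ne t_i'\}}.$$

For $T\in\mathcal A$, put $p_i=\sum_{S\ni i}Z_S/Z$. Then

$$\|p\|^2=Z^{-2}\sum_{S,S'}|S\cap S'|\,Z_SZ_{S'}\le2\eta K .$$

By (G1), every $T'\in\mathcal B$ differs from $T$ in more than $\alpha^2K$ columns of each good set. Averaging over the good sets gives $\sum_ip_i\mathbf 1_{\{t_i\ne t'_i\}}\ge\alpha^2K$. Hence, on $\mathcal A$,

$$d(T,\mathcal B)^2\ge\frac{\alpha^4K}{2\eta}=\frac N{2\alpha}.$$

With (17), this gives $\Pr(\mathcal B)\le\exp(-N/(8\alpha)+O(N))$.

The unit sphere has an $\alpha^2$-net with at most $(3/\alpha^2)^N$ points, and $\rho_{\min}$ is 2-Lipschitz on the sphere. A union bound over the net shows that $\max_y\rho_{\min}\le\rho+w+O(\alpha^2)=\rho+o(\alpha)$, except with probability at most $e^{-N}$. □

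### 6.3. Proofs of Theorem 1(c) and Theorem 2

Part (b) bounds $M_{\rm all}$ from above, and $M_{\rm avg}\le M_{\rm all}$. Suppose $M\le(1-\epsilon)M_{\rm sub}/\tau$. By (9), part (a) applies at error $\rho(1+\epsilon\alpha/2)$, with $\epsilon/2$ in place of $\epsilon$. So every frame has

$$\mathbf E\rho_{\min}\ge\rho(1+\epsilon\alpha/2)(1-e^{-cK})>\rho,$$

because $e^{-cK}=o(\alpha)$. This proves (5).

In Theorem 2, $\rho^*\to e^{-2R_0}$ and $M/K\to\infty$. Stirling's formula gives $M\sim M_{\rm sub}(\rho^*)$. For $\rho=\rho^*(1+x\alpha)$, equation (9) then gives

$$\frac{M\tau(\rho)}{M_{\rm sub}(\rho)}\to e^{x/2}\,\tau(e^{-2R_0}).$$

If this limit exceeds one, Theorem 1(b) bounds the maximum error of a Gaussian frame by $\rho$. If it is less than one, Theorem 1(a) bounds the mean error of every frame below by $\rho-o(\alpha)$. Letting $x$ approach $2\log(1/\tau(e^{-2R_0}))$ from both sides proves (7). □

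### 6.4. Proof of Theorem 3

This proof does not use the preceding subsections. The next lemma adapts the barrier method of Batson, Spielman and Srivastava [16], which was applied to random vectors in [17].

**Lemma 3** *Let $v_1,\dots,v_n$ be i.i.d. unit vectors with $\Sigma=\mathbf Ev_1v_1^\top\preceq I/m$. Let $\omega=\sqrt{n/m}$ and $\beta\in(0,1)$. Except with probability $(4e\omega/\beta^2)^{\beta n}$, one can delete at most $\beta n$ of the vectors so that the others satisfy $\|\sum v_iv_i^\top\|\le1+\beta+\omega$.*

*Proof.* Examine the vectors in order. Let $A_k$ be the sum of $v_iv_i^\top$ over those retained among the first $k$, and let $\lambda_k=1+\beta+k\omega/n$. We maintain

$$A_k\prec\lambda_kI,\qquad\phi_k:={\rm tr}\,\Sigma(\lambda_kI-A_k)^{-1}\le1/\lambda_0 .$$

Both conditions hold at $k=0$. Put $\Gamma=(\lambda_{k+1}I-A_k)^{-1}$ and

$$\Delta=\phi_k-{\rm tr}\,\Sigma\Gamma\ge(\omega/n)\,{\rm tr}\,\Sigma\Gamma^2>0.$$

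Retain $v=v_{k+1}$ exactly when

$$X:=v^\top\Gamma v+v^\top\Gamma\Sigma\Gamma v/\Delta<1 .$$

In that case $A_{k+1}\prec\lambda_{k+1}I$, and the Sherman–Morrison formula gives

$$\phi_{k+1}={\rm tr}\,\Sigma\Gamma+\frac{v^\top\Gamma\Sigma\Gamma v}{1-v^\top\Gamma v}\le\phi_k .$$

Deleting $v$ also preserves both conditions.

Since ${\rm tr}(\Sigma\Gamma\Sigma\Gamma)\le{\rm tr}(\Sigma\Gamma^2)/m$, the conditional mean of $X$ is at most $1/\lambda_0+\omega$. Also $X\ge1/\lambda_{k+1}\ge1/\lambda_0-\omega$, and $1-1/\lambda_{k+1}\ge\beta/2$. Markov's inequality for $X-1/\lambda_{k+1}$ bounds the conditional probability of deletion by $4\omega/\beta$. The binomial tail bound completes the proof. □

**Construction of $B$.** Let $m=\sqrt{KN}$. For $s\in\mathbb R^M$, define

$$\Phi(s)=\log\det\Big(I+\sum_ie^{s_i}t_it_i^\top\Big)-\frac mM\sum_is_i .$$

By the Cauchy–Binet formula and general position, the first term is at least a constant plus $\max_{|J|\le N}\sum_{i\in J}s_i$. Since $0<m<N$, the vector $(m/M)\mathbf 1$ is interior to the convex hull of $\{\mathbf 1_J:|J|\le N\}$. Hence $\Phi$ is coercive and has a minimizer $s$.

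Put $B=(I+\sum_ie^{s_i}t_it_i^\top)^{-1/2}$. Stationarity says that $e^{s_i}\|Bt_i\|^2=m/M$ for every $i$. Thus

$$\frac mM\sum_iv_iv_i^\top=I-B^2 .$$

It follows that ${\rm tr}(I-B^2)=m$, and that a uniformly chosen $v_i$ has second moment matrix at most $I/m$.

A given $K$-set is produced by $K$ independent uniform draws with probability $K!/M^K$. It therefore suffices to show that $K$ such draws are $\delta$-regular except with probability $e^{-CK}$. Since $K/m\to0$, Lemma 3 with $n=K$ and $\beta=\delta$ gives Definition 2(a), except with probability $e^{-(C+1)K}$.

**A larger sample.** For Definition 2(b), let $\gamma=\delta/4$. Choose an integer $r$, and then $\kappa\in(0,1)$, such that

$$\Big(\frac{2e}{\gamma^2r}\Big)^\gamma\le e^{-C-2},\qquad\Big(\frac{er}\kappa\Big)^{2\kappa}\le e .$$

Draw $n=rK$ vectors independently, relabel them $v_1,\dots,v_n$, and let $G$ be their Gram matrix. Independently choose a uniform $K$-subset $\Omega$ of $\{1,\dots,n\}$. The vectors indexed by $\Omega$ are $K$ independent draws.

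Let $H\subset\mathbb R^n$ be spanned by the eigenvectors of $G$ with eigenvalue below $1-\gamma$. Apply Lemma 3 with a small fixed $\beta$. For large $N$, the retained Gram matrix has unit diagonal and norm at most $1+2\beta$. By its trace, it has at most $2\beta n/\gamma$ eigenvalues below $1-\gamma$. Interlacing gives $\dim H\le2\beta n/\gamma+\beta n$. So, for small $\beta$, we have $\dim H\le\kappa K$ except with probability $e^{-(C+1)K}$.

Fix such a sample. The sets $\{i:f_i>1\}$, $f\in H$, form a class of VC dimension at most $\dim H$. By Sauer's lemma [18], there are at most $(er/\kappa)^{\kappa K}$ of them. So there are at most $e^K$ *level sets*

$$J=\{i:|f_i|>x\},\qquad f\in H,\ x>0 .$$

We claim that, except with probability $e^{-(C+1)K}$, all of them satisfy

$$|J\cap\Omega|\le\gamma K+\gamma^2|J\setminus\Omega| .\tag{18}$$

A violation forces $|J\cap\Omega|\ge j_0:=\lceil\max(\gamma K,\gamma^2|J|/2)\rceil$. For a fixed $J$, this has probability at most

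$$\binom{|J|}{j_0}r^{-j_0}\le\Big(\frac{2e}{\gamma^2r}\Big)^{j_0}\le e^{-(C+2)K}.$$

A union bound proves the claim.

**Excluding cancellation.** Let $u\in\mathbb R^n$ be supported on $\Omega$. Write $u=f+g$ with $f\in H$ and $g\perp H$. Then

$$\Big\|\sum_iu_iv_i\Big\|^2\ge(1-\gamma)\|g\|^2 .$$

Let $E_u$ consist of the $\lceil\gamma K\rceil\le\delta K$ indices in $\Omega$ where $|f_i|$ is largest. By (18), for every $x>0$,

$$\#\{i\in\Omega\setminus E_u:|f_i|>x\}\le\gamma^2\,\#\{i\notin\Omega:|f_i|>x\}.$$

Integrating against $2x\,dx$ gives $\|f_{\Omega\setminus E_u}\|\le\gamma\|f_{\Omega^c}\|$. Outside $\Omega$ we have $f=-g$. Therefore

$$\|u_{\Omega\setminus E_u}\|\le(1+\gamma)\|g\|\le\frac{1+\gamma}{\sqrt{1-\gamma}}\Big\|\sum_iu_iv_i\Big\|\le(1+\delta)\Big\|\sum_iu_iv_i\Big\| .$$

This is Definition 2(b). The total failure probability is at most $3e^{-(C+1)K}\le e^{-CK}$. □
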